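# Optimal Euclidean models and two-sided error bounds for systems of convex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$ ($d$ even) with minimum $g(0)=0$. We prove that there are positive semidefinite quadratic forms $q_k$ such that $Q=q_1+q_2^2+\dots+q_{d/2}^{d/2}$ satisfies $Q(x)\le g(x)\le Q(C_d\,n^{1/2-1/d}x)$ for all $x$. Thus $d/2$ forms describe all sublevel sets at once, with the worst-case accuracy attainable for a single one. For a system of convex polynomials of degree at most $d$ over a polyhedron, it follows that one second-order cone model approximates every solution set containing a given base point, up to a homothety of ratio $c_d\,n^{-(d-2)/(2d-2)}$. Both powers of $n$ are optimal for models of this form. We deduce two-sided global error bounds for consistent systems, with no qualification condition.

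**Mathematics Subject Classification:** 90C31, 90C25, 52A21, 46B07.

**Key words:** Convex polynomial, error bound, John ellipsoid, type and cotype

## 1 Introduction

Let $f_1,\dots,f_p$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, with $d\ge2$ even, and let $K$ be a convex polyhedron. For $b\in\mathbb R^p$ put
$$S(b)=\{x\in K:\ f_i(x)\le b_i,\ i=1,\dots,p\},\qquad S=S(0),\qquad f=\max_i f_i. \tag{1}$$
An error bound estimates $\operatorname{dist}(x,S)$ by a function of the residual $[f(x)]_+$.

Hoffman [7] proved a global Lipschitzian bound for affine systems, and Luo and Luo [15] obtained one for convex quadratic systems under the Slater condition. Higher degrees were studied by Yang [20], Li [14], and Borwein, Li and Yao [5]. Recently Yi, Li and Pong [21] obtained a local bound with exponent $d^{-n}$. Ngai [17] derived global bounds for (1) under a condition $(\mathcal A_\infty)$ on recession directions. Without that condition, he gave bounds weighted by the derivatives of the $f_i$. These rest on the Taylor estimate
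$$f_i(x+h)-f_i(x)\le\sum_{j=1}^d\|\nabla^jf_i(x)\|\,\|h\|^j .$$

This estimate is one-sided, and it uses the same Euclidean norm for every order. We ask: *if each order may have its own Euclidean seminorm, can the Taylor remainder of a convex polynomial be estimated from both sides, for all $h$ at once, and what is the least possible loss?*

Several partial answers are known. Bruna, Nagel and Wainger [6] compare the remainder with the sum of the absolute values of its homogeneous terms. These terms need not resemble powers of seminorms: $y^4+y^2z^4+z^8$ is convex, but its sextic term vanishes on both axes. Schulz [18] gives a normal form near a minimum point, with constants that depend on the polynomial. Quadratic lower bounds appear in [2, 19], and two-sided estimates for quartics in [16].

One level at a time, John's theorem [9] approximates a symmetric sublevel set by an ellipsoid within $\sqrt n$; see [4] for its use with convex polynomials. The factor improves to the order $n^{1/2-1/d}$ for subspaces of $L_d$ [13], and for norms of type 2 and cotype $d$ [10]. This essentially settles our question for homogeneous polynomials and for $d\le4$. In general, however, the ellipsoid changes with the level, as in the multiscale constructions of [8].

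The purpose of this paper is to answer the question in every degree. In Section 3 we show that $d/2$ quadratic forms serve all levels simultaneously, with a dilation of the optimal order $n^{1/2-1/d}$. The main step is a type–cotype inequality for vectors that belong to different levels. In Section 4 we obtain second-order cone models of (1) with a homothety ratio of optimal order, and two-sided error bounds. The constants depend neither on the coefficients nor on $p$ or $K$. The forms come from the Hahn–Banach theorem, and we give no algorithm for computing them.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the coordinate vectors, and $\preceq$ for the semidefinite order. Positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$.

Let $\mathcal P$ be the class of convex polynomials $g$ of degree at most $d$, on any finite-dimensional space, with $g\ge0=g(0)$. The homogeneous parts of $g$ are $g_2,\dots,g_d$, and
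$$\Delta g(x,z)=g(x+z)+g(x-z)-2g(x).$$
The first lemma is a variant of the estimate in [6].

**Lemma 1** *There is $C_0=C_0(d)$ such that, for every $g\in\mathcal P$, the even polynomial $\tilde g(x)=\frac12\int_{-1}^1g(tx)\,dt\in\mathcal P$ satisfies $\tilde g\asymp g$ and*
$$\tilde g(z)+\sum_j|\Delta\tilde g_j(x,z)|\le C_0\,\Delta\tilde g(x,z)\quad\text{for all }x,z. \tag{2}$$

*Proof.* If a polynomial of degree at most $2d$ is nonnegative on $[0,1]$ or $[0,1]^2$, its integral is comparable to the sum of the absolute values of its coefficients, by equivalence of norms. Hence
$$g(x)\le\sum_j|g_j(x)|\lesssim\int_0^1g(tx)\,dt\le g(x),$$
which gives $\tilde g\asymp g$.

The polynomial $\phi(t,u)=\Delta g(tx,tuz)$ is nonnegative, and nondecreasing in $u\ge0$. So $2\Delta\tilde g(x,z)\ge\int_0^1\!\int_0^1\phi$, and every coefficient of $\phi$ has absolute value $\lesssim\Delta\tilde g(x,z)$. For even $j$, the coefficient of $t^ju^j$ is $2g_j(z)$, and the coefficients of the monomials $t^ju^l$ add up to $\Delta g_j(x,z)$. Since $\tilde g_j=g_j/(j+1)$ for even $j$, (2) follows. □

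We call an even member of $\mathcal P$ *regular* if it satisfies (2). Regularity is preserved by rescaling the variable or the values, by averaging, and by limits. Taking $x=0$ shows that $g\asymp\sum_j|g_j|$ for regular $g$.

**Theorem 2** (Batson, Spielman and Srivastava [3]) *Given $v_1,\dots,v_M\in\mathbb R^n$, there are weights $w_i\ge0$, at most $4n$ of them nonzero, with*
$$\sum v_iv_i^T\preceq\sum w_iv_iv_i^T\preceq9\sum v_iv_i^T .$$

The next lemma adapts the classical factorization argument of [10, 11].

**Lemma 3** *Let $\rho:\mathbb R^n\to[0,\infty)$ be absolutely homogeneous, let $\Gamma\subset\mathbb R^n$ be a cone, and let $m\ge2$ and $L>0$. Suppose that*
$$\Big(\sum_{i=1}^M\rho(h_i)^m\Big)^{1/m}\le L\Big(\sum_j\rho(y_j)^2\Big)^{1/2} \tag{3}$$
*for all finite families with $M\le4(n+1)$, $h_i\in\Gamma$ and $\sum h_ih_i^T\preceq\sum y_jy_j^T$. Then some positive semidefinite form $q$ satisfies $q\le\rho^2$ on $\mathbb R^n$ and $\rho^2\le72L^2n^{1-2/m}q$ on $\Gamma$.*

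*Proof.* Put $D=72L^2n^{1-2/m}$. Take any finite families with $h_i\in\Gamma$ and $\sum h_ih_i^T\preceq\sum y_jy_j^T$. Apply Theorem 2 to the vectors $(h_i,\rho(h_i))\in\mathbb R^{n+1}$, then (3) to the vectors $\sqrt{w_i}\,h_i/3$ with $w_i>0$. Hölder's inequality gives $\sum\rho(h_i)^2\le D\sum\rho(y_j)^2$.

On symmetric matrices, the function
$$\pi(A)=\inf\Big\{\sum\rho(y_j)^2-D^{-1}\sum\rho(h_i)^2:\ h_i\in\Gamma,\ A+\sum h_ih_i^T\preceq\sum y_jy_j^T\Big\}$$
therefore vanishes at $0$, and is finite and sublinear. Choose a linear functional $\ell\le\pi$ and put $q(x)=\ell(xx^T)$. Evaluating at $xx^T$, at $-xx^T$, and at $-hh^T$ with $h\in\Gamma$ gives the required inequalities. □

## 3 Euclidean models for convex polynomial functions

**Theorem 4** *For every $g\in\mathcal P$ on $\mathbb R^n$ there are positive semidefinite quadratic forms $q_1,\dots,q_{d/2}$ such that*
$$Q:=\sum_kq_k^k\ \le\ g\ \le\ C\sum_k\kappa_k\,q_k^k, \tag{4}$$
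*where $\kappa_k=n^{k-1}$ for $k\in\{1,d/2\}$ and $\kappa_k=n^{k-1}(\log2n)^{2k}$ otherwise. In particular,*
$$Q(x)\le g(x)\le Q(Cn^{1/2-1/d}x)\quad\text{for all }x\in\mathbb R^n. \tag{5}$$
*No power of $n$ in (4) or (5) can be lowered.*

We do not know whether the logarithms in (4) are needed. They affect neither (5) nor Section 4.

By Lemma 1 we may assume that $g$ is regular. Fix an even $m\in[2,d]$ and a number $T>1$, to be chosen in Lemma 5. Until that lemma is proved, only constants written $C_T$ depend on $T$. For $s\in\mathbb Z$ set
$$g^{(s)}(x)=T^{-ms}g(T^sx)=\sum_jT^{(j-m)s}g_j(x).$$
All the $g^{(s)}$ have the same part $g_m$ of degree $m$. Let $\|\cdot\|_s$ be the seminorm with unit ball $\{g^{(s)}\le1\}$. By regularity,
$$\|x\|_s\asymp\max_jT^{(1-m/j)s}|g_j(x)|^{1/j},\qquad \Delta g^{(s)}\asymp\sum_jT^{(j-m)s}|\Delta g_j|. \tag{6}$$
By polarization, the symmetric $j$-linear form of $g_j^{(s)}$ is bounded by $C\|x_1\|_s\cdots\|x_j\|_s$. Consequently
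$$|\Delta g^{(s)}_j(x,z)|\lesssim(1+\|x\|_s+\|z\|_s)^d\,\|z\|_s^2. \tag{7}$$

Put $\rho(x)=\inf_s\|x\|_s$. If $g(x)\le T^{mr}$, then $\|x\|_r\le T^r$, so $\rho^m\le T^mg$. The same argument applies to each $g^{(s)}$. Together with (6), this yields
$$|g_m(x)|\lesssim\rho(x)^m\le T^mg^{(s)}(x)\quad\text{for all }s. \tag{8}$$

We also use the following seminorms, where the infima run over finite decompositions $x=\sum x_r$:
$$\sigma(x)=\inf\sum_{r\in\mathbb Z}\|x_r\|_r,\qquad \eta_s^\pm(x)=\inf\sum_{r\ge0}2^{-r}\|x_r\|_{s\pm r},\qquad\eta_s=\eta_s^++\eta_s^- .$$
Clearly $\sigma\le\rho$ and $\eta_s^\pm\le\|\cdot\|_s$.

The form $g_m$ need not be convex. The next lemma shows that its failure to be convex is only quadratic in $\eta_s$.

**Lemma 5** *There is $T=T(d)$ such that, for every regular $g$ and all $x,z$ with $\|x\|_s,\|z\|_s\le1$,*
$$\Delta g_m(x,z)\ge\tfrac12\Delta g^{(s)}(x,z)-C_T\big(\eta_s(x)+\eta_s(z)\big)^2 .$$

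*Proof.* We may take $s=0$. For pairs $\xi=(x,z)$ write $\|\xi\|_r=\|x\|_r+\|z\|_r$ and $\phi_r(\xi)=\Delta g^{(r)}(x,z)$.

In (6), the terms with $j\le m$ do not increase with $s$. The others gain a factor of at least $T^{2/d}$ at each step. Hence there is $C_1=C_1(d)\ge1$ such that, with $\delta=C_1T^{-2/d}$,
$$\|\xi\|_{r+1}\le C_1\|\xi\|_r+\delta\|\xi\|_{r+2},\qquad\phi_{r+1}\le C_1\phi_r+\delta\phi_{r+2}. \tag{9}$$
Also $\|\xi\|_{r\pm1}\le C_T\|\xi\|_r$. Bounding $\phi_r(\xi+\zeta)+\phi_r(\xi-\zeta)-2\phi_r(\xi)$ by (7), and using $\phi_r\ge0$, we get
$$\phi_r(\xi+\zeta)\le2\phi_r(\xi)+C(1+\|\xi\|_r+\|\zeta\|_r)^d\|\zeta\|_r^2. \tag{10}$$

Put $\lambda_1=1/(8C_1)$ and $\lambda_2=\lambda_1^d/8$. Choose $T$ so large that $\delta\le\lambda_2/8$ and $T^2\ge32C_0C_1$. If a finitely supported sequence $a_r\ge0$ satisfies
$$a_{r+1}\le2C_1a_r+2\delta a_{r+2}+\varepsilon_r\quad(r\ge0), \tag{11}$$
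then multiplying by $\lambda^r$ and summing gives
$$\sum_{r\ge0}\lambda^ra_{r+1}\le4C_1a_0+2\sum_{r\ge0}\lambda^r\varepsilon_r\quad\text{for }\lambda\in\{\lambda_1,\lambda_2\}. \tag{12}$$

Now let $\xi$ be the given pair, and let $\eta_0^+(x)+\eta_0^+(z)<\eta\le3$. Write $\xi=\sum_{r\ge0}\zeta_r$ with $\|\zeta_r\|_r\le2^r\eta$, and put $\xi_r=\sum_{l\ge r}\zeta_l$. Then
$$\xi_{r+1}=\xi_r-\zeta_r=\xi_{r+2}+\zeta_{r+1}.$$
By (9), the sequence $a_r=\|\xi_r\|_r$ satisfies (11) with $\varepsilon_r=C_T2^r\eta$. So (12) with $\lambda_1$ gives $\|\xi_r\|_r\le C_T\lambda_1^{-r}$.

By (9) and (10), the sequence $a_r=\phi_r(\xi_r)$ then satisfies (11) with $\varepsilon_r=C_T\lambda_1^{-dr}4^r\eta^2$. So (12) with $\lambda_2$ gives $\phi_1(\xi_1)\le4C_1\phi_0(\xi)+C_T\eta^2$. One more use of (10) yields
$$\phi_1(\xi)\le8C_1\phi_0(\xi)+C_T\eta^2.$$

The inequalities (9) also hold with the direction of the indices reversed. Hence $\phi_{-1}(\xi)$ obeys the same bound, with $\eta_0^-$ in place of $\eta_0^+$. By (2),
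$$T^2\sum_{j\ne m}|\Delta g_j(\xi)|\le C_0\big(\phi_1(\xi)+\phi_{-1}(\xi)\big)\le16C_0C_1\Delta g(\xi)+C_T\big(\eta_0(x)+\eta_0(z)\big)^2 .$$
Dividing by $T^2$ proves the lemma. □

From now on $T=T(d)$ is fixed. For a matrix $X$ with $n$ rows, put
$$G(X)=\mathbb E\,g(X\gamma),$$
where $\gamma$ is a standard Gaussian vector. On matrices of any given size, $G$ is a regular polynomial. It therefore has its own seminorms $\|X\|_s$ and $\eta_s(X)$, to which (6), (7) and Lemma 5 apply.

Each $G_j(X)$ depends only on $XX^T$. By Jensen's inequality, $G^{(s)}(X)$ is nondecreasing in $XX^T$. Thus
$$\|XB\|_s\le\|B\|\,\|X\|_s,\qquad\eta_s(XB)\le\|B\|\,\eta_s(X).$$
For a single column, $G^{(s)}\asymp g^{(s)}$, and the two meanings of $\|\cdot\|_s$ are comparable.

**Lemma 6** *The following hold for every $s$.*

*(i) If $\|X\|_s,\|Y\|_s\le1$, then $|G_j^{(s)}([X\ Y])-G_j^{(s)}(X)|\lesssim\|Y\|_s^2$. Moreover, $\|[y_1\cdots y_l]\|_s^2\lesssim\sum\|y_j\|_s^2$ for all vectors $y_j$.*

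*(ii) $G^{(s)}([X\ z_1\cdots z_l])-G^{(s)}(X)\gtrsim\sum g^{(s)}(z_i)$. Moreover, $\sum_i\rho(YOe_i)^m\lesssim\|Y\|_s^m$ whenever $\|O\|\le1$.*

*(iii) If $\|X\|_s\le1$ and $BB^T$ is an orthogonal projection, then*
$$G_m(X)-G_m(XB)\ge\tfrac12\big(G^{(s)}(X)-G^{(s)}(XB)\big)-C\eta_s(X)^2 .$$

*Proof.* For an orthogonal projection $\Pi$, both matrices $X\Pi\pm X(I-\Pi)$ have covariance $XX^T$. Therefore
$$G_j(X)-G_j(X\Pi)=\tfrac12\Delta G_j\big(X\Pi,X(I-\Pi)\big). \tag{13}$$

The first part of (i) follows from (13) and (7). If $\sum\|y_j\|_s^2$ is a sufficiently small constant, adding the columns one at a time keeps $G^{(s)}\le1$. This gives the second part by homogeneity.

The first part of (ii) follows from (13) and (2), again one column at a time. For the second, let $\|Y\|_s\le1$ and use (8):
$$\sum_i\rho(YOe_i)^m\lesssim\sum_ig^{(s)}(YOe_i)\lesssim G^{(s)}(YO)\le G^{(s)}(Y)\le1 .$$

Part (iii) is (13), with $\Pi=BB^T$, combined with Lemma 5. □

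Parts (i) and (ii) are type and cotype inequalities at one level. The next lemma links different levels.

**Lemma 7** *Let $Y_r$ and $O_r$ $(r\in\mathbb Z)$ be matrices, only finitely many of them nonzero, with $\sum O_r^TO_r\preceq I$. Let $h_1,\dots,h_M\in\mathbb R^n$ be the columns of $H=\sum Y_rO_r$. Given integers $s_1,\dots,s_M$ and $R\ge1$, put*
$$u_i=\sum_{r\le s_i-R}Y_rO_re_i,\qquad \epsilon=\log(2M)\Big(\sum_r\|Y_r\|_r^2\Big)^{1/2}+2^{-R}\sum_i\|h_i\|_{s_i}.$$
*Then $\|u_i\|_{s_i-R}\lesssim\epsilon$ for each $i$, and $\sum_i\rho(u_i)^m\lesssim\epsilon^m$. The same bounds hold for $v_i=\sum_{r\ge s_i+R}Y_rO_re_i$, with $s_i+R$ in place of $s_i-R$.*

*Proof.* We treat the $u_i$. Reversing the order of the levels gives the proof for the $v_i$. Put $t_i=s_i-R$ and $\mu_r=\|Y_r\|_r$. Let $P_s$ be the coordinate projection onto $\{i:t_i\ge s\}$.

*Step 1: truncation.* With $\Lambda=1+\log_2M$, we claim that
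$$\sum_r(O_rP_r)^T(O_rP_r)\preceq\Lambda^2I.$$
This is the usual bound for triangular truncation [12]. Order the columns by decreasing $t_i$, and stack the $O_r$ into one contraction. Each row retains an initial segment of the columns. That segment is a disjoint union of dyadic intervals, at most one of each length. The entries belonging to one length form, after a permutation of rows, a block diagonal contraction. There are at most $\Lambda$ lengths, which proves the claim.

*Step 2: a recursion.* Define
$$W_s=2I-\Lambda^{-2}\sum_{r>s}(O_rP_r)^T(O_rP_r),\qquad Z_s=\sum_{r\le s}Y_rO_r .$$
Then $I\preceq W_s\preceq2I$. The matrix $W_s$ commutes with $P_{s+1}$ and equals $2I$ on its kernel. Set
$$X_s=Z_sP_sW_s^{-1/2},\qquad X_s'=X_sP_{s+1},\qquad \hat X_s=[X_{s-1}'\ \ \Lambda Y_s].$$
Thus $X_s$ is obtained from $X'_s$ by inserting the columns $u_i/\sqrt2$ for which $t_i=s$. Since $X'_{s-1}=Z_{s-1}P_sW_{s-1}^{-1/2}$, we have
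$$X_s=\hat X_sB_s,\qquad B_s=\begin{pmatrix}W_{s-1}^{1/2}\\ \Lambda^{-1}O_sP_s\end{pmatrix}W_s^{-1/2},\qquad B_s^TB_s=I .$$
The matrices $X_s$, $X'_s$ and $\hat X_s$ vanish for large $|s|$.

*Step 3: the errors are square summable.* We have two expressions
$$Z_{s-1}P_s=\sum_{r<s}Y_rO_rP_s=\sum_{i:\,t_i\ge s}h_ie_i^T-\sum_{r\ge s}Y_rO_rP_s .$$
Use the first to estimate $\eta_s^-$ and the second to estimate $\eta_s^+$. This gives
$$\eta_s(\hat X_s)\lesssim\Lambda\mu_s+\sum_r2^{-|r-s|}\mu_r+2^{-R}\sum_{i:\,t_i\ge s}2^{s-t_i}\|h_i\|_{s_i}.$$
By Minkowski's inequality,
$$\sum_s\big(\Lambda^2\mu_s^2+\eta_s(\hat X_s)^2\big)\lesssim\epsilon^2. \tag{14}$$

*Step 4: telescoping.* Let $\beta=\max_s\|\hat X_s\|_s$. Note that $\rho(u_i)\le\|u_i\|_{t_i}\lesssim\beta$, so we may assume $\beta>0$. The assertions are homogeneous under a common scaling of the $Y_r$, so we normalize $\max\{\beta,\epsilon\}=1$.

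Lemma 6(i) gives
$$G_m(\hat X_s)\le G_m(X'_{s-1})+C\Lambda^2\mu_s^2. \tag{15}$$
Apply Lemma 6(iii) to $\hat X_s$ with $B=B_sP_{s+1}$. Using $G^{(s)}(\hat X_s)\ge G^{(s)}(X_s)$ and Lemma 6(ii), we get
$$G_m(X_s')+c\sum_{i:\,t_i=s}g^{(s)}(u_i)\le G_m(\hat X_s)+C\eta_s(\hat X_s)^2. \tag{16}$$
Summing (15) and (16) over the levels and using (14), we obtain
$$G_m(\hat X_s)\le C\epsilon^2\ \text{ for all }s,\qquad\sum_ig^{(t_i)}(u_i)\le C\epsilon^2 .$$

Lemma 6(iii) with $B=0$ now gives $G^{(s)}(\hat X_s)\lesssim\epsilon^2$. By (6), $\|X\|_s^d\lesssim G^{(s)}(X)$ whenever $\|X\|_s\le1$. Hence $\beta^d\lesssim\epsilon^2$, and the normalization forces $\epsilon\asymp1$. Therefore $\|u_i\|_{t_i}\lesssim\epsilon$, and (8) gives $\sum\rho(u_i)^m\lesssim\epsilon^m$. □

For $A>1$, let $\Gamma_m$ be the cone of vectors $h$ such that $g_m(h)\ne0$ and, for some $t>0$,
$$A\,|g_j(th)|\le|g_m(th)|\quad\text{for all }j\ne m. \tag{17}$$

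**Lemma 8** *If $A=A(d)$ is large enough, then $\rho\lesssim\sigma$ on $\Gamma_m$.*

*Proof.* Let $A\ge T^{d(R+1)}$, with $R$ to be chosen. The constants below do not depend on $R$. Normalize $|g_m(h)|=1$, take $t$ as in (17), and choose $s$ with $T^s\le t<T^{s+1}$. By (6), $\|h\|_r\lesssim1$ for $|r-s|\le R$. For these $r$, the linear functional $\ell(x)=g_m(h,\dots,h,x)$ satisfies $|\ell(x)|\lesssim\|x\|_r$.

Let $h=\sum x_r$ be a finite decomposition. For its indices choose $a_r>\|x_r\|_r$, and put $a=\sum a_r$. Apply Lemma 7 with $M=1$, $s_1=s$, $O_r=(a_r/a)^{1/2}$ and $Y_r=x_r/O_r$. Then $\epsilon\lesssim a+2^{-R}$, and
$$1=|\ell(h)|\lesssim\|u_1\|_{s-R}+\|v_1\|_{s+R}+\sum_{|r-s|<R}\|x_r\|_r\lesssim a+2^{-R}.$$
For $R=R(d)$ large this gives $a\gtrsim1$. Hence $\sigma(h)\gtrsim1\gtrsim\rho(h)$. □

*Proof of Theorem 4.* We first construct, for each $m=2k$, a form $q_k$ with
$$q_k^k\lesssim g\ \text{ on }\mathbb R^n,\qquad|g_m|\lesssim\kappa_kq_k^k\ \text{ on }\Gamma_m. \tag{18}$$
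For $m=2$ take $q_1=g_2$. In the other cases we verify (3). Recall that $\sum h_ih_i^T\preceq\sum y_jy_j^T$ means $[h_1\cdots h_M]=[y_1\ y_2\cdots]\,O$ for some $O$ with $\|O\|\le1$.

For $m=d$, work with the regular form $g_d=\lim_{t\to\infty}t^{-d}g(t\,\cdot)$ in place of $g$. All its seminorms $\|\cdot\|_s$ equal $g_d^{1/d}$. Lemma 6(i) and (ii) give (3) with $L=C$ and $\Gamma=\mathbb R^n$. Lemma 3 and $g_d\lesssim g$ then give (18).

Now let $2<m<d$ and $h_i\in\Gamma_m$. Fix any $\mu$ with $\mu^2>\sum\rho(y_j)^2$, and choose levels $r_j$ with $\sum\|y_j\|_{r_j}^2\le\mu^2$. Collect the $y_j$ with $r_j=r$ into a matrix $Y_r$, and the corresponding rows of $O$ into $O_r$. By Lemma 6(i), $\sum\|Y_r\|_r^2\lesssim\mu^2$.

Since $\rho(h_i)>0$ by (8), we can choose $s_i$ with $\|h_i\|_{s_i}\le2\rho(h_i)$. Put $a=(\sum\rho(h_i)^m)^{1/m}$. For every integer $R\ge1$, Lemma 8 and the triangle inequality for $\sigma$ give
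$$\rho(h_i)\lesssim\rho(u_i)+\rho(v_i)+\sum_{|r-s_i|<R}\rho(Y_rO_re_i).$$
Take $\ell_m$ norms in $i$. Lemma 7 controls the first two terms. By Hölder's inequality and Lemma 6(ii), the last contributes at most $CR(\sum_r\|Y_r\|_r^m)^{1/m}\lesssim R\mu$. Thus
$$a\le C(R+\log2M)\,\mu+C\,2^{-R}Ma .$$
Choose $R\asymp\log2M$ so that the last term is at most $a/2$. This proves (3) with $L=C\log2n$. Lemma 3 and (8) give (18).

Next let $g(x)>0$. For two nonzero terms $g_j(x)$ and $g_{j'}(x)$, the ratio $|g_j(tx)/g_{j'}(tx)|$ lies in $(1/A,A)$ only when $\log t$ lies in an interval of length at most $\log A$. There are fewer than $d^2$ such pairs. Hence (17) holds for $x$, for some $m=2k$ and some $t\in[1,A^{d^2}]$. It follows that
$$g(x)\le g(tx)\lesssim|g_m(x)|\lesssim\kappa_kq_k(x)^k .$$
Multiplying the $q_k$ by a small constant gives (4). Since $k-1<k-2k/d$ for $k<d/2$, the logarithms are absorbed and (5) follows.

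For optimality, take $g=\sum_ix_i^{2k}$. If $\sum_lq_l^l\le g$, letting $x$ tend to $0$ and to infinity along rays shows that $q_l=0$ for $l\ne k$. Suppose $q_k^k\le g\le\kappa q_k^k$. Averaging $q_k$ over $\{-1,1\}^n$ gives
$$n\kappa^{-1/k}\le\sum_iq_k(e_i)\le n^{1/k},\qquad\text{so}\qquad\kappa\ge n^{k-1}. \tag{19}$$
For $k=d/2$, this shows that the dilation in (5) must be at least $n^{1/2-1/d}$. □

## 4 Two-sided error bounds for systems over polyhedral constraints

We return to (1). For $z\in K$, apply Theorem 4 to the remainder
$$h\mapsto f_i(z+h)-f_i(z)-\langle\nabla f_i(z),h\rangle,$$
and call the resulting polynomial $Q_{i,z}$. The *model at $z$* consists of the functions and sets
$$\varphi_{i,z}(x)=f_i(z)+\langle\nabla f_i(z),x-z\rangle+Q_{i,z}(x-z),$$
$$E_z(b)=\{x\in K:\ \varphi_{i,z}(x)\le b_i,\ i=1,\dots,p\}.$$
Each $Q_{i,z}$ is a sum of $d/2$ even powers of Euclidean seminorms, so $E_z(b)$ is second-order cone representable. The step-shortening argument below is familiar from iterative refinement for $\ell_p$ regression [1].

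**Theorem 9** *There is $c=c(d)\in(0,1]$ such that, with $\theta=c\,n^{-(d-2)/(2d-2)}$, for all $z\in K$, all $x$ and all $i$,*
$$\varphi_{i,z}(x)\le f_i(x),\qquad f_i(z+\theta(x-z))\le(1-\theta)f_i(z)+\theta\varphi_{i,z}(x). \tag{20}$$
*Consequently, for every $b$ with $z\in S(b)$,*
$$z+\theta\,(E_z(b)-z)\subset S(b)\subset E_z(b). \tag{21}$$
*For each $n\ge2$ there are a system, a point $z$ and a vector $b$ for which no choice of the quadratic forms gives (21) with $\theta>(n-1)^{-(d-2)/(2d-2)}$.*

*Proof.* The first inequality in (20) is the lower bound in (4). The ratio $(k-1)/(2k-1)$ increases strictly with $k$ and equals $(d-2)/(2d-2)$ at $k=d/2$. So, for small $c$, we have $C\kappa_k\theta^{2k-1}\le1$ for all $k$. By (4), the remainder at $\theta h$ is then at most $\theta Q_{i,z}(h)$. This is the second inequality in (20), and (21) follows from the convexity of $K$.

For optimality, write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Take $p=1$, $K=\mathbb R^n$, $f=\sum_iy_i^d-t$, $z=0$ and $b=0$. Suppose (21) holds for the model $Q(y,t)-t$, where $Q=\sum q_k^k$.

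Since $(0,t)\in S$ for all $t\ge0$, each $q_k$ vanishes at $(0,1)$, so $Q$ depends only on $y$. The two inclusions then say that
$$\theta^{d-1}\sum_iy_i^d\le Q(y)\le\sum_iy_i^d .$$
By (19), $\theta^{1-d}\ge(n-1)^{d/2-1}$. □

When $S\ne\emptyset$, the best global error bound for (1) is $\operatorname{dist}(x,S)\le\omega([f(x)]_+)$ for $x\in K$, where
$$\omega(\varepsilon)=\sup\{\operatorname{dist}(x,S):\ x\in K,\ f(x)\le\varepsilon\}\in[0,+\infty].$$
The models determine this function up to a factor that depends only on $n$ and $d$. Below, $N(S,z)$ denotes the normal cone to $S$ at $z$.

**Corollary 10** *Suppose that $S\ne\emptyset$, and let $\varepsilon>0$.*

*(i) We have $\theta\,\hat\omega(\varepsilon)\le\omega(\varepsilon)\le\hat\omega(\varepsilon)$, where*
$$\hat\omega(\varepsilon)=\sup\{\|h\|:\ z\in S,\ h\in N(S,z),\ z+h\in E_z(\varepsilon,\dots,\varepsilon)\}.$$

*(ii) Let $p=1$, $K=\mathbb R^n$, and let $f$ be nonconstant with $\min f=0$. There are positive semidefinite matrices $A_1,\dots,A_{d/2}$, independent of $\varepsilon$, such that the least positive eigenvalue $\lambda(\varepsilon)$ of $\sum_k\varepsilon^{-1/k}A_k$ satisfies*
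$$c\,n^{1/d-1/2}\,\lambda(\varepsilon)^{-1/2}\le\omega(\varepsilon)\le\sqrt{d/2}\;\lambda(\varepsilon)^{-1/2}.$$

*Proof.* (i) Let $x\in K$ with $f(x)\le\varepsilon$, and let $z$ be its projection onto $S$. By (21), $h=x-z$ is admissible for $\hat\omega(\varepsilon)$. Conversely, if $(z,h)$ is admissible, then $z+\theta h\in S(\varepsilon,\dots,\varepsilon)$ and $\operatorname{dist}(z+\theta h,S)=\theta\|h\|$.

(ii) Take $z\in S$, and let $A_k$ be the matrices of the forms given by Theorem 4 for $f(z+\cdot)$. Put $A(\varepsilon)=\sum\varepsilon^{-1/k}A_k$. By (4), $S=z+\ker A(\varepsilon)$.

If $f(z+h)\le\varepsilon$, then $q_k(h)\le\varepsilon^{1/k}$ for every $k$, so $\langle A(\varepsilon)h,h\rangle\le d/2$. If $\langle A(\varepsilon)h,h\rangle\le1$, then $Q(h)\le\varepsilon$, and (5) gives $f(z+c\,n^{1/d-1/2}h)\le\varepsilon$. These two implications prove the bounds. □

Finally, the models reduce the residual at a uniform rate, without the Slater condition, the Abadie condition or $(\mathcal A_\infty)$.

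**Corollary 11** *Suppose that $S\ne\emptyset$ and $x_0\in K$. Let $y_\nu$ be the projection of $x_\nu$ onto $E_{x_\nu}(0)$, and put $x_{\nu+1}=x_\nu+\theta(y_\nu-x_\nu)$. Then*
$$[f(x_\nu)]_+\le(1-\theta)^\nu[f(x_0)]_+,$$
*and $x_\nu$ converges to a point of $S$. Moreover,*
$$\|y_0-x_0\|\le\operatorname{dist}(x_0,S)\le\theta\sum_{\nu\ge0}\|y_\nu-x_\nu\| .$$

*Proof.* By (20), $S\subset E_{x_\nu}(0)$ and $f(x_{\nu+1})\le(1-\theta)f(x_\nu)$. The inclusion shows that $y_\nu$ exists and gives the lower bound for the distance. Since projections are nonexpansive, it also shows that $\|x_\nu-y\|$ is nonincreasing for every $y\in S$. The sequence is therefore bounded, and its cluster points lie in $S$, so it converges to a point of $S$. Summing the lengths of the steps gives the upper bound. □
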